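# A Short Proof of Quasi-Bayesian Consistency for Grouped Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2023) shows that a quasi-Bayesian posterior built from an M-estimation or GMM loss is consistent for a latent group structure in panel data. This note gives a short proof of a stronger statement under the same assumptions: apart from exponentially small posterior mass, every unit is classified correctly and every group parameter is near its true value. The proof has two steps, uses one property of the partition prior, and treats both losses and all three of Huang's distances together. Its only external ingredient is Davydov's covariance inequality. It also gives Huang's $T^{-1}$ contraction rate for the misclassification error. For the other two distances that rate is false as stated, and I prove a corrected version under a curvature condition.

**Keywords:** latent groups, Gibbs posterior, posterior consistency, exact recovery

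**JEL:** C11, C23, C38

## 1 Introduction

Economists often describe heterogeneity by sorting households or firms into a few unobserved types (Bonhomme and Manresa, 2015; Su et al., 2016). Huang (2023) proposes to learn the types and their parameters jointly, from a posterior in which a loss function replaces the log-likelihood. The main guarantee for this method is that the posterior concentrates at the true group structure as the number of units $N$ and the number of periods $T$ grow. I mark the numbering of that paper with the letter H. The guarantee is then Theorem H4 for M-estimation and Theorem H6 for GMM. Theorem H5 adds a rate, and Theorems H1 and H2 are the abstract bounds behind these results.

Most of the original proof is spent checking the hypotheses of the abstract bounds. It estimates the prior probability of the true partition through Gamma-function inequalities and derives Gaussian small-ball bounds. It imports a uniform law of large numbers that rests on a Bernstein inequality for mixing processes. It then checks identification for each of three distances, and again for GMM.

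The proof given here has two steps.

1. If some true parameter has no group center near it, a whole group is fitted badly under every assignment. Such centers have negligible posterior mass.
2. Otherwise the centers match the true parameters one to one. The conditional posterior odds of any wrong label are then exponentially small in $T$.

The only fact needed about the partition prior is that changing one label changes its probability by a factor of at most $O(N)$. No distance appears until the last line. The uniform law of large numbers is proved from a finite net and Markov's inequality.

The result, Theorem 1, contains Theorems H4 and H6 and the misclassification part of Theorem H5. The other two parts of Theorem H5 fail under its assumptions. Proposition 2 gives counterexamples, and Theorem 2 gives a repair that is not needed for the main proof. Theorem H3, on choosing the number of groups, is a separate matter and is not treated.

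After a review of earlier work, Section 2 shows the idea in an example and Section 3 sets up the model. Section 4 states the results and Section 5 concludes. The Appendix contains all proofs.

### 1.1 Related Literature

The argument draws on three lines of work.

First, bounding a Gibbs posterior by comparing its numerator and denominator is standard (Jiang and Tanner, 2008; Miller, 2021; Martin and Syring, 2022). Lemma 1 is that comparison, and I claim no novelty for it. General results of this kind leave open the work specific to a partition with $N$ growing. For the present model I know of no treatment of that work other than Huang's, and it is the part simplified here.

Second, locating the centers first and classifying the units afterwards is how Bonhomme and Manresa (2015) and Liu et al. (2020) prove exact classification for extremum estimators. I carry their order of argument over to the posterior. The conditional odds used for this appear in display (H7), where they explain the Gibbs sampler but play no part in the proofs.

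Third, concentration of a posterior on the true labels is known in likelihood models. Celisse et al. (2012) and Mariadassou and Matias (2015) prove it in block models with the parameter at or near the truth, which is the counterpart of the second step above. Pan et al. (2020) prove it for panels with $N$ fixed. Florens and Simoni (2025) instead fix $T$ and study the mixing measure of a Gaussian panel.

## 2 Illustrative example

This section is informal. Let $y_{it}$ have mean $0$ for half of the units and mean $1$ for the rest. Take squared loss, two centers $\beta_1,\beta_2$, and learning rate $\psi$.

Suppose neither center is within $\epsilon$ of $0$. Half of the units then incur an excess loss of at least $\epsilon^2$ per period, whatever their labels. This costs a factor of about $e^{-\psi NT\epsilon^2/2}$. The prior can offset at most $e^{O(N\log N)}$, which is too little when $\log N=o(T)$. The same holds at $1$, so we may suppose $\beta_1\approx0$ and $\beta_2\approx1$.

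Now take a unit with mean $0$, and condition on the centers and all other labels. Its posterior odds of label 2 against label 1 are

$$
(\text{prior odds})\times\exp\{-\psi T[(\bar y_i-\beta_2)^2-(\bar y_i-\beta_1)^2]\}\approx O(N)\,e^{-\psi T}.
$$

This remains negligible after summing over all $N$ units.

## 3 Modeling framework

We observe $w_{it}$ for $i\le N$ and $t\le T$. The number of groups $G$ is fixed and known. The parameter is $\theta=(\boldsymbol\beta,\boldsymbol\gamma)\in\Theta=\mathcal B^G\times\{1,\dots,G\}^N$, with centers $\beta_g\in\mathcal B\subset\mathbb R^d$ and labels $\gamma_i$. Its true value is $\theta^0$, and $b_i^0=\beta^0_{\gamma_i^0}$.

For a function $f(w;b)$, put $\hat\mu_i(b)=T^{-1}\sum_t f(w_{it};b)$ and $\mu_i(b)=\mathbb E\hat\mu_i(b)$. The sample and population losses of unit $i$ are as follows.

- **M-estimation** ($f$ scalar): $l_{iT}=\hat\mu_i$ and $l_i=\mu_i$.
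- **GMM** ($f$ a vector of moments): $l_{iT}=\hat\mu_i^\top\hat\Omega_i\hat\mu_i$ and $l_i=\mu_i^\top\Omega_i\mu_i$.

Let $L_{NT}(\theta)=N^{-1}\sum_i l_{iT}(\beta_{\gamma_i})$ and $L_N(\theta)=N^{-1}\sum_i l_i(\beta_{\gamma_i})$. For a prior $\Pi$ and a fixed $\psi>0$, the quasi-posterior on $\Theta$ is

$$
\Pi_{NT}(d\theta)\propto\exp[-NT\psi L_{NT}(\theta)]\,\Pi(d\theta).
$$

Write $e_i(b)=l_i(b)-l_i(b_i^0)$ and $\mathcal E(\theta)=L_N(\theta)-L_N(\theta^0)$ for the excess losses. The approximation errors are

$$
\Delta=\sup_{\theta\in\Theta}|L_{NT}(\theta)-L_N(\theta)|,\qquad
\Delta^*=\max_i\sup_{b\in\mathcal B}|l_{iT}(b)-l_i(b)|\ \ge\ \Delta .
$$

Huang measures the distance from $\theta$ to $\theta^0$ in three ways. One is the Hausdorff distance $d_H$ between the sets $\{\beta_g\}$ and $\{\beta_g^0\}$. The others are

$$
d_{MS}=\frac1N\sum_i\|\beta_{\gamma_i}-b_i^0\|^2,\qquad
d_M=\min_\sigma\frac1N\sum_i\mathbf 1\{\gamma_i\ne\sigma(\gamma_i^0)\},
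$$

where $\sigma$ runs over permutations of $\{1,\dots,G\}$. The minimum is implicit in Huang (2023). It is necessary because the posterior is invariant under relabeling.

Limits are taken as $N,T\to\infty$. Constants do not depend on $i$, $N$ or $T$, and $C$ may change from line to line. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

## 4 Asymptotic properties

I first record the abstract bounds. They hold for any parameter space, loss, prior and distance $d=d(\theta,\theta^0)$.

**Proposition 1 (Theorems H1 and H2).** *Suppose $\mathcal E\ge a>0$ on a set $A$.*

*(i) For every $\delta>0$,*
$$\Pi_{NT}(A)\le\frac{\exp[-NT\psi(a-2\Delta-\delta)]}{\Pi(\mathcal E\le\delta)}.$$

*(ii) If also $\mathcal E\le\tilde c_M\,d$, then*
$$\mathbb E\,\Pi_{NT}(A)\le\mathbb P(\Delta\ge a/5)+\frac{\exp[-\frac25NT\psi a]}{\Pi(d\le a/(5\tilde c_M))}.$$

Part (ii) with $A=\{d\ge\epsilon_{NT}\}$ is Theorem H2. Part (i) with $A=\{d>\epsilon\}$ is Theorem H1 in the form established in display (H53), where the $o(1)$ term is the random variable $2\Delta$. Passing to the expectation, as the printed statement does, requires a further term for the event that $\Delta$ is large, as in (ii).

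### 4.1 M-estimation and GMM

**Assumption 1.**

A. *The set $\mathcal B$ is compact and convex with nonempty interior. The points $\beta_1^0,\dots,\beta_G^0\in\mathcal B$ are distinct. For some $\underline\eta>0$ and all large $N$, each true group has at least $\underline\eta N$ members.*

B. *Each sequence $(w_{it})_t$ is stationary and strong mixing, with coefficients $\alpha(\tau)\le c_\alpha\rho^\tau$ for some $\rho\in(0,1)$.*

C. *For each $\epsilon>0$ there is $\chi(\epsilon)>0$ such that $e_i(b)\ge\chi(\epsilon)$ for all $i$ and all $b\in\mathcal B$ with $\|b-b_i^0\|>\epsilon$.*

D. *On $\mathcal B$ we have $\|f(w;b)\|\le M(w)$ and $\|f(w;b)-f(w;b')\|\le M(w)\|b-b'\|$, where $\sup_i\mathbb EM(w_{it})^q\le c_M$ for some $q\ge6$.*

E. *$N^2=O(T^{q/2-1})$.*

F. *For GMM, $\sup_i\|\Omega_i\|<\infty$ and $\max_i\|\hat\Omega_i-\Omega_i\|=o_p(1)$.*

G. *Under the prior, the centers are i.i.d. with a density bounded above and away from zero on $\mathcal B$. Independently of them, the labels are i.i.d. given mixture weights that have a symmetric Dirichlet$(\alpha_{\rm dir})$ law.*

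Assumption 1 follows from Assumption H4, and also from Assumption H5 with the prior (H6). It spells out two conventions on which Huang's proofs rely. First, the posterior lives on $\Theta$, so the normal prior is restricted to $\mathcal B$, which must have positive volume. Second, the eigenvalues of the $\Omega_i$ lie in a fixed interval $[\underline\rho,\bar\rho]\subset(0,\infty)$. For GMM, condition C then follows from $e_i\ge\underline\rho\|\mu_i\|^2$ and Assumption H5.C. Independence across units is not required.

Let $S_\epsilon$ be the set of parameters with the true partition and with centers accurate to $\epsilon$:

$$
S_\epsilon=\Big\{\theta:\ \text{for some }\sigma,\ \ \gamma_i=\sigma(\gamma_i^0)\text{ for all }i,\ \text{ and }\ \max_g\|\beta_{\sigma(g)}-\beta_g^0\|\le\epsilon\Big\}.
$$

**Theorem 1 (Consistency).** *Under Assumption 1, for every $\epsilon>0$ there is $c>0$ such that*

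$$
\mathbb P\big(\Pi_{NT}(S_\epsilon^c)\le e^{-cT}\big)\to1 .
$$

*In particular, $\Pi_{NT}(d_{MS}>\epsilon)$, $\Pi_{NT}(d_H>\epsilon)$ and $\Pi_{NT}(d_M>0)$ all tend to zero in probability.*

This proves Theorems H4 and H6. Since the threshold for $d_M$ is zero, it also proves Theorem H5 for $d_M$, with any sequence $\epsilon_{NT}\ge0$.

### 4.2 Contraction rates

Theorem H5 further asserts a rate $\epsilon_{NT}=O(T^{-1})$ for $d_{MS}$ and $d_H$. Condition C, however, allows the loss to be very flat at its minimum.

**Proposition 2.** *There is a model satisfying Assumption H4 in which, for every $\epsilon_{NT}=O(T^{-1})$, both $\Pi_{NT}(d_{MS}>\epsilon_{NT})$ and $\Pi_{NT}(d_H>\epsilon_{NT})$ tend to one in probability. For $d_H$ this can happen even with quadratic loss.*

The usual curvature condition restores the claim for $d_{MS}$, with a better rate.

**Theorem 2 (Contraction).** *Consider M-estimation under Assumption 1, with independent units as in Assumption H4. Suppose also that, for constants $c_1,c_2>0$,*

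$$
c_1\|b-b_i^0\|^2\le e_i(b)\le c_2\|b-b_i^0\|^2\qquad\text{for all }i\text{ and }b\in\mathcal B. \tag{1}
$$

*Then $\Pi_{NT}(S_{\lambda/\sqrt{NT}})\to1$ in probability for every sequence $\lambda=\lambda_{NT}\to\infty$.*

For any $C>0$, the choice $\lambda=\sqrt{CN}$ gives $d_{MS}\le C/T$ and $d_H^2\le C/T$ with posterior probability tending to one. If $N/T\to\infty$, the choice $\lambda=C\sqrt{N/T}$ also gives $d_H\le C/T$.

## 5 Discussion

With $G$ known, the posterior has only to place one center near each true parameter, and the conditional odds then determine the labels. The proof of Theorem 1 therefore applies to any label prior under which a single move changes the probability by a factor $e^{o(T)}$. Knowledge of $G$ is used to match centers with true groups one to one. With surplus centers a true group can be split at almost no cost in loss, so that case needs a different argument.

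## A Proofs

### A.1 List of lemmas

**Lemma 1 (Comparison).** *If $\mathcal E\ge a$ on $A$ and $\mathcal E\le\delta$ on $B$, then*
$$\Pi_{NT}(A)\le\exp[-NT\psi(a-\delta-2\Delta)]/\Pi(B).$$

**Lemma 2 (One label at a time).** *Let $R=1+N/\alpha_{\rm dir}$. Under Assumption 1.G, changing one label multiplies the prior probability $\pi(\boldsymbol\gamma)$ by a factor in $[1/R,R]$. Consequently $\pi(\boldsymbol\gamma^0)\ge(GR)^{-N}$.*

**Lemma 3 (Moments).** *Let $p\ge2$ be even and $r>1$. Let $X_1,\dots,X_T$ be centered, with mixing coefficients at most $c_\alpha\rho^\tau$. Suppose $\|X_t\|_{rk}\le vT^{1/2-1/k}$ for all $t$ and $k=2,\dots,p$. Then $\|\sum_tX_t\|_p\le Cv\sqrt T$, where $C$ depends only on $p,r,c_\alpha,\rho$. In particular, this holds if $\max_t\|X_t\|_{rp}\le v$.*

**Lemma 4 (Uniform convergence).** *Under Assumption 1, $\Delta^*=o_p(1)$.*

**Remark 1.** All four lemmas are proved in Section A.5. Lemma 3 uses the classical largest-gap argument; see Doukhan and Louhichi (1999). Lemma 4 is a weaker form of Lemma S1.2 of Su et al. (2016), and it is all that is needed. The one result I quote is Davydov's inequality (Davydov, 1968; Hall and Heyde, 1980, Corollary A.2). If $U$ and $V$ are measurable for two $\sigma$-fields with mixing coefficient $\alpha$, and $1/u+1/v<1$, then

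$$
|\operatorname{Cov}(U,V)|\le8\,\alpha^{1-1/u-1/v}\,\|U\|_u\|V\|_v. \tag{2}
$$

Two immediate consequences of Assumption 1 are also used. Put $\kappa=c_M^{1/q}$.

- Each $\mu_i$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. Hence $e_i(b)\le K\|b-b_i^0\|$, with $K=\kappa$ for M-estimation and $K=2\kappa^2\sup_i\|\Omega_i\|$ for GMM.
- For $b\in\mathcal B$ and $0<r\le D=\operatorname{diam}\mathcal B$, convexity places $b+(r/D)(\mathcal B-b)$ inside $\mathcal B$ and within distance $r$ of $b$. Hence

$$
\Pi(\|\beta_g-b\|\le r)\ge c_0r^d\quad\text{for a constant }c_0>0. \tag{3}
$$

### A.2 Proof of the general bounds

*Proof of Proposition 1.* For (i), apply Lemma 1 with $B=\{\mathcal E\le\delta\}$. For (ii), apply it with $B=\{d\le a/(5\tilde c_M)\}$ and $\delta=a/5$ on the event $\{\Delta<a/5\}$. Off that event, bound $\Pi_{NT}(A)$ by one. ∎

### A.3 Proof for M-estimation and GMM

*Proof of Theorem 1.* Let $s=\min_{g\ne k}\|\beta_g^0-\beta_k^0\|$, with $s=1$ if $G=1$. Since $S_\epsilon$ increases with $\epsilon$, we may assume $\epsilon<s/2$ and $K\epsilon\le\chi(s/2)/4$. Set

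$$
a=\min\{\underline\eta\,\chi(\epsilon),\ \chi(s/2)\},\qquad x=GR\,e^{-\psi aT/2}.
$$

By Lemma 4, the event $\{\Delta^*\le a/8\}$ has probability tending to one. Fix data in this event.

**Centers.** Let $A$ be the set of $\theta$ for which some $\beta_g^0$ has no center within distance $\epsilon$. On $A$, every member of that true group has excess loss at least $\chi(\epsilon)$, whatever its label. All other excess losses are nonnegative, so $\mathcal E\ge a$ on $A$.

Let $B=\{\boldsymbol\gamma=\boldsymbol\gamma^0,\ \max_g\|\beta_g-\beta_g^0\|\le a/(4K)\}$. Then $\mathcal E\le a/4$ on $B$. By Lemma 2 and (3), $\Pi(B)\ge p_0(GR)^{-N}$ for a constant $p_0>0$. Lemma 1 gives

$$
\Pi_{NT}(A)\le x^N/p_0. \tag{4}
$$

**Labels.** Membership in $A$ depends only on $\boldsymbol\beta$. Outside $A$, each of the $G$ disjoint closed balls of radius $\epsilon$ around the $\beta_g^0$ contains a center. There are only $G$ centers, so each ball contains exactly one. Call it $\beta_{\sigma(g)}$, which defines a permutation $\sigma$ depending only on $\boldsymbol\beta$.

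Fix a unit $i$ and let $k=\sigma(\gamma_i^0)$. The center $\beta_k$ is within $\epsilon$ of $b_i^0$, and every other center is at distance at least $s-\epsilon>s/2$. So for $g\ne k$,

$$
l_{iT}(\beta_g)-l_{iT}(\beta_k)\ge\chi(s/2)-K\epsilon-2\Delta^*\ge a/2 .
$$

Condition on the centers and on the other labels $\boldsymbol\gamma_{-i}$. By Lemma 2,

$$
\frac{\Pi_{NT}(\gamma_i=g\mid\boldsymbol\beta,\boldsymbol\gamma_{-i})}{\Pi_{NT}(\gamma_i=k\mid\boldsymbol\beta,\boldsymbol\gamma_{-i})}\le R\,e^{-\psi aT/2}.
$$

Sum over $g\ne k$, and integrate over $(\boldsymbol\beta,\boldsymbol\gamma_{-i})$ outside $A$. This gives

$$
\Pi_{NT}\big(A^c\cap\{\gamma_i\ne\sigma(\gamma_i^0)\}\big)\le x. \tag{5}
$$

**Conclusion.** A parameter outside $A$ with no wrong label lies in $S_\epsilon$. Hence (4) and (5) give

$$
\Pi_{NT}(S_\epsilon^c)\le x^N/p_0+Nx .
$$

By Assumption 1.E, $N$ and $R$ grow at most polynomially in $T$. The right side is therefore eventually below $e^{-\psi aT/4}$. Finally, on $S_\epsilon$ we have $d_M=0$, $d_H\le\epsilon$ and $d_{MS}\le\epsilon^2$. ∎

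### A.4 Proofs for contraction rates

Let $\mathcal C_g$ denote the $g$th true group. Given $\boldsymbol\gamma=\boldsymbol\gamma^0$, the posterior density of $\beta_g$ on $\mathcal B$ is proportional to

$$
\pi(b)\exp\Big[-\psi T\sum_{i\in\mathcal C_g}l_{iT}(b)\Big]. \tag{6}
$$

By symmetry, the same is true of $\beta_{\sigma(g)}$ given $\boldsymbol\gamma=\sigma(\boldsymbol\gamma^0)$.

*Proof of Proposition 2.* Take $\mathcal B=[0,1]$, any distinct true centers, and groups of asymptotically equal size. Let $w_{it}=b_i^0$, and let $f(w;b)=(b-w)^k$ with $k$ even. If $N\le T$, Assumption H4 holds with $M\equiv k$ and $q=6$.

By (3), the integral of (6) is at least a constant times $(NT)^{-1/k}$. The normalized density is therefore at most $C(NT)^{1/k}$. On $S_{s/3}$, the error $|\beta_{\sigma(1)}-\beta_1^0|$ is at most $d_H$ and at most $(d_{MS}/\underline\eta)^{1/2}$. Theorem 1 now gives, for any $r=r_{NT}$,

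$$
\Pi_{NT}(d_H\le r\ \text{ or }\ d_{MS}\le r^2)\le o_p(1)+Cr(NT)^{1/k}.
$$

The bound vanishes for $k=6$, $N=T$ and $r=O(T^{-1/2})$, which proves the first claim. It also vanishes for $k=2$, $N=\lfloor\sqrt T\rfloor$ and $r=O(T^{-1})$, which proves the second. ∎

*Proof of Theorem 2.* By Theorem 1 and symmetry, it suffices to treat (6) for a fixed $g$. This is a problem of fixed dimension, to which I apply the usual chaining and peeling argument (van der Vaart and Wellner, 1996; Martin and Syring, 2022). Put $n=|\mathcal C_g|T\ge\underline\eta NT$ and

$$
\xi_{it}(b)=f(w_{it};b)-f(w_{it};\beta_g^0),\qquad
Z(b)=\sum_{i\in\mathcal C_g}\sum_t\big[\xi_{it}(b)-\mathbb E\xi_{it}(b)\big].
$$

**Local fluctuations.** I claim that for all $\delta>0$,

$$
\mathbb E\sup_{b\in\mathcal B,\ \|b-\beta_g^0\|\le\delta}|Z(b)|\le C\delta\sqrt n. \tag{7}
$$

Write $M_{it}=M(w_{it})$ and $Z=Z'+Z''$. Here $Z'$ is defined like $Z$, with $\xi_{it}\mathbf 1\{M_{it}\le\sqrt T\}$ in place of $\xi_{it}$. The contribution of $Z''$ to (7) is at most

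$$
2\delta n\max_i\mathbb E\big[M_{it}\mathbf 1\{M_{it}>\sqrt T\}\big]\le2c_M\,\delta n\,T^{-(q-1)/2}\le C\delta\sqrt n,
$$

because $n=O(T^{q-1})$ by Assumption 1.E.

For $Z'$, fix an even $p>d$. For every $k\ge2$,

$$
\|M_{it}\mathbf 1\{M_{it}\le\sqrt T\}\|_{2k}\le(T^{k-2}\,\mathbb EM_{it}^4)^{1/(2k)}\le CT^{1/2-1/k}.
$$

Apply Lemma 3 with $r=2$ to the sum over $t$, with exponent $2p$. Apply it again to the sum over the independent units, with exponent $p$. The result is

$$
\|Z'(b)-Z'(b')\|_p\le C\sqrt n\,\|b-b'\|.
$$

For $j\ge0$, choose a $\delta2^{-j}$-net of the set in (7) with at most $C2^{jd}$ points, starting from $\{\beta_g^0\}$. Link each point of net $j\ge1$ to a nearest point of net $j-1$. The largest absolute increment of $Z'$ over these links has mean at most $C2^{jd/p}\sqrt n\,\delta2^{-j}$. These bounds are summable in $j$. Since $Z'$ is continuous and $Z'(\beta_g^0)=0$, this proves (7).

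**Integration.** Put $z=\sqrt n(b-\beta_g^0)$ and $W=\sup_{b\in\mathcal B}|Z(b)|/(1+\|z\|)^{3/2}$. Applying (7) on the sets $\{\|z\|\le2^j\}$ gives

$$
\mathbb EW\le C\sum_{j\ge0}2^{-3j/2}\,2^j\le C.
$$

The density (6) is proportional to $\pi(b)\exp[-\psi T\sum_{i\in\mathcal C_g}e_i(b)-\psi Z(b)]$. By (1), the term $T\sum_{i\in\mathcal C_g}e_i(b)$ lies between $c_1\|z\|^2$ and $c_2\|z\|^2$. Bound the normalizing integral from below by its part over $\{\|z\|\le1\}$, using (3). On the event $\{W\le w\}$ this yields

$$
\Pi_{NT}\Big(\|\beta_g-\beta_g^0\|>\tfrac{\lambda}{\sqrt{NT}}\ \Big|\ \boldsymbol\gamma=\boldsymbol\gamma^0\Big)
\le Ce^{\psi(c_2+3w)}\int_{\|z\|>\lambda\sqrt{\underline\eta}}e^{-\psi c_1\|z\|^2+\psi w(1+\|z\|)^{3/2}}\,dz .
$$

For fixed $w$ the right side tends to zero as $\lambda\to\infty$. Since $\mathbb P(W>w)\le C/w$ and $w$ is arbitrary, the theorem follows. ∎

### A.5 Proofs of technical lemmas

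*Proof of Lemma 1.* On $A$ we have $L_{NT}\ge L_N(\theta^0)+a-\Delta$. On $B$ we have $L_{NT}\le L_N(\theta^0)+\delta+\Delta$. Insert these bounds in

$$
\Pi_{NT}(A)\le\frac{\int_Ae^{-NT\psi L_{NT}}\,d\Pi}{\int_Be^{-NT\psi L_{NT}}\,d\Pi}.\qquad∎
$$

*Proof of Lemma 2.* Given the other labels, $\gamma_i=g$ has prior probability proportional to $\alpha_{\rm dir}+\#\{j\ne i:\gamma_j=g\}$. This weight lies between $\alpha_{\rm dir}$ and $\alpha_{\rm dir}+N$, which proves the first claim. The most probable assignment has probability at least $G^{-N}$, and $\boldsymbol\gamma^0$ is at most $N$ single changes away from it. ∎

*Proof of Lemma 3.* Scale so that $v=1$, and set $\alpha(0)=1$. Define

$$
A_k=\sum_{1\le t_1\le\dots\le t_k\le T}|\mathbb E[X_{t_1}\cdots X_{t_k}]|,
$$

so that $A_1=0$. For $2\le k\le p$, split each product into two blocks at its first largest gap $\tau=t_{j+1}-t_j$. Apply (2) with exponents $rk/j$ and $rk/(k-j)$, followed by Hölder's inequality. The covariance of the two blocks is then at most $8\alpha(\tau)^{1-1/r}T^{k/2-1}$ in absolute value. At most $T(\tau+1)^{k-1}$ tuples have largest gap $\tau$. Therefore

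$$
A_k\le\sum_{j=1}^{k-1}A_jA_{k-j}+8T^{k/2}\sum_{\tau\ge0}(\tau+1)^{k-1}\alpha(\tau)^{1-1/r}.
$$

The series converges, so induction gives $A_k\le CT^{k/2}$. Finally, $\mathbb E(\sum_tX_t)^p\le p!\,A_p$. ∎

*Proof of Lemma 4.* Fix $\delta\in(0,1)$ and a finite $\delta$-net $F\subset\mathcal B$. Let $\bar M_i=T^{-1}\sum_tM(w_{it})$. Assumption 1.D gives

$$
\sup_{b\in\mathcal B}\|\hat\mu_i(b)-\mu_i(b)\|\le2\kappa\delta+U_i,\qquad
U_i=|\bar M_i-\mathbb E\bar M_i|+\sum_{b\in F}\|\hat\mu_i(b)-\mu_i(b)\|.
$$

Let $p$ be the largest even integer strictly below $q$, so that $p\ge q-2$. Apply Lemma 3 with $r=q/p$ to each coordinate of the finitely many averages in $U_i$. This gives $\mathbb EU_i^p\le C_\delta T^{-p/2}$. By Markov's inequality and Assumption 1.E,

$$
\mathbb P\big(\max_iU_i>\delta\big)\le C_\delta\,\delta^{-p}\,NT^{1-q/2}=O(1/N).
$$

As $\delta$ is arbitrary, $\max_i\sup_b\|\hat\mu_i(b)-\mu_i(b)\|=o_p(1)$. This is the claim for M-estimation. For GMM, combine it with Assumption 1.F, the bound $\|\mu_i\|\le\kappa$, and the uniform continuity of $(\mu,\Omega)\mapsto\mu^\top\Omega\mu$ on bounded sets. ∎
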